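# A Short Proof of Linear Dimension Reduction for a Function of the 1-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casey showed that a random Cauchy matrix embeds a finite subset of $\ell_1^D$ in few dimensions, so that a certain metric on the image approximates a concave function of the original distance. We give a short elementary proof. On a logarithmic scale, the function defining the metric is convex, has slope between 0 and 1, and has a linear odd part. These three facts replace the contour integrals and moment formulas of the original argument. One truncated integral then handles the medium and small distances. In each regime the target dimension improves, and it is always linear in the logarithm of the number of points.

**MSC classifications:** 46B09, 46B85, 60E07, 60G50.

**Keywords and phrases:** dimension reduction, Cauchy projections, Chernoff bounds, stable distributions.

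## 1. Introduction

By the Johnson–Lindenstrauss lemma [8], a random linear map into $O(\epsilon^{-2}\ln N)$ dimensions is likely to keep all Euclidean distances among $N$ given points within a factor $1\pm\epsilon$. The 1-norm behaves differently. Brinkman and Charikar [3], and then Lee and Naor [9], show that some $N$-point subsets of $\ell_1$ need polynomially many dimensions for any fixed distortion.

The distances can still be estimated from a short Cauchy projection. Indyk [7] uses the median of the absolute values of the coordinates, and Li, Hastie, and Church [10] use their geometric mean. Neither estimator obeys the triangle inequality. Bartal and Gottlieb [1] keep a norm on the target and preserve a bounded transform of the distance, with a nonlinear map.

Casey [4] obtains both a linear map and a metric. Let $F:\mathbb R^D\to\mathbb R^k$ be a matrix of independent copies of a standard Cauchy variable $X$, whose density is $1/(\pi(1+x^2))$. Put
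$$
\xi(a):=\ln(1+\sqrt a)+\tfrac12\ln(1+a),\qquad
\rho(u,v):=\frac1k\sum_{j=1}^k\xi(|u_j-v_j|),\qquad
\mu(\lambda):=\mathbb E\,\xi(\lambda|X|).
$$
Since $\xi$ is concave, strictly increasing, and zero at $0$, the function $\rho$ is a metric on $\mathbb R^k$. Throughout, $P\subset\mathbb R^D$ has $N\ge2$ points and $c>0$. The primary statement of [4] is the following, given here with a smaller target dimension.

**Theorem 1.1.** *Let $\epsilon\in(0,1)$. With probability at least $1-N^{-c}$,*
$$
\mu\left(\frac{\|x-y\|_1}{1+\epsilon}\right)\le\rho(F(x),F(y))\le\mu\big((1+\epsilon)\|x-y\|_1\big)\tag{1.1}
$$
*for all $x,y\in P$ with $\|x-y\|_1\ge\sqrt{1+\epsilon}$, provided $k\ge67\,\epsilon^{-2}\ln(N^{c+2})$.*

Casey requires $k\ge C\epsilon^{-2}(1-\epsilon)^{-2}\ln(N^{c+2})$ with $C\approx725$. His full result has three regimes, for big, medium, and small distances [4, Theorems 3.0.1, 3.0.3, 3.0.9]. We prove all three, as theorems 3.1, 3.3, and 3.5.

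The proof in [4], the only one we know of, evaluates $\mu$ and bounds the variance by contour integration. It then estimates the resulting inverse hyperbolic tangents and dilogarithms, and uses three tail lemmas and a rescaling argument. We need neither a formula for $\mu$ nor a variance estimate. Theorem 1.1 uses only section 2 and lemmas 4.1 and A.1, each of which has a proof of a few lines.

We keep Casey's choice of deviations and his outer frame of a Chernoff bound followed by a union bound. The light tails of $\ln|X|$ are already the basis of the geometric mean estimator in [10]. Truncated Cauchy moments appear in [7], and Emiris, Margonis, and Psarros [6] apply Chernoff's method to lower tails of sums of $\sqrt{|X|}$. What we add are pointwise comparisons that reduce $\xi$ to these two model cases, and a reflection identity that controls the growth of $\mu$.

Because so little is computed, the argument also proves the $p$-stable analog conjectured in [4]. That extension is in appendix B, which the rest of the paper does not use.

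## 2. Overview of the Proof

Fix distinct $x,y\in P$ and let $\lambda=\|x-y\|_1$. By 1-stability, the coordinates of $F(x-y)$ are independent copies of $\lambda X$. Thus $\rho(F(x),F(y))$ has the law of
$$
S_\lambda:=\frac1k\sum_{j=1}^k\xi(\lambda|X_j|),
$$
with $X_j$ independent copies of $X$. Its mean is $\mu(\lambda)$, which is finite because, as noted in [4],
$$
0\le\xi(a)\le2\ln(1+\sqrt a)\le2\sqrt a.\tag{2.1}
$$
There are fewer than $N^2/2$ pairs, each with two tails. So it is enough to bound each relevant tail probability of $S_\lambda$ by $N^{-(c+2)}$.

We use Chernoff's method in the form familiar from the proofs of Bennett's and Bernstein's inequalities [2, chapter 2]. Let
$$
\phi(u):=e^u-1-u,
$$
which is nonnegative and increases as $u$ moves away from $0$ in either direction. Take $Y=\xi(\lambda|X|)-b$, where $b$ is any constant. For $s>0$,
$$
\mathbb E e^{\pm sY}=1\pm s\,\mathbb EY+\mathbb E\phi(\pm sY)\le\exp\big(\pm s\,\mathbb EY+\mathbb E\phi(\pm sY)\big).
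$$
Markov's inequality and independence now give, for $\Delta>0$ and either sign,
$$
\mathbb P\{\pm(S_\lambda-\mu(\lambda))>\Delta\}
\le\Big(e^{-s\Delta}\,\mathbb Ee^{\pm s(Y-\mathbb EY)}\Big)^k
\le\exp\big(-k[s\Delta-\mathbb E\phi(\pm sY)]\big).\tag{$\diamond$}
$$
The mean does not appear on the right, so a pointwise bound on $Y$ is all that is needed.

For big distances we find such a bound on the logarithmic scale. Write
$$
\xi(\lambda|X|)=g(\ln\lambda+Z)\quad\text{with}\quad g(t):=\xi(e^t),\quad Z:=\ln|X|.
$$
The variable $Z$ is symmetric, with density
$$
\frac{2}{\pi(e^z+e^{-z})}\le\frac2\pi e^{-|z|}.\tag{2.2}
$$
From $g(t)=\ln(1+e^{t/2})+\frac12\ln(1+e^t)$ we read off
$$
g'(t)=\frac12\left(\frac1{1+e^{-t/2}}+\frac1{1+e^{-t}}\right)
\qquad\text{and}\qquad g(t)-g(-t)=t.\tag{2.3}
$$
In particular, $g$ is convex and $0<g'<1$. The slope bound lets us replace $Y$ by $Z$ in $(\diamond)$, which is lemma 4.1. Convexity and the reflection identity show that $\mu$ grows fast enough to absorb the resulting additive error, which is lemma A.1.

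For medium and small distances, we use (2.1) to compare $Y$ with $\sqrt{\lambda|X|}$ instead. Lemma 4.2 gives an error of $\epsilon\sqrt\lambda$, and lemma A.2 shows that this is at most $\epsilon\mu(\lambda)$.

## 3. Finishing the Proof

**Theorem 3.1 (Big Regime).** *Let $\epsilon\in(0,1)$. With probability at least $1-N^{-c}$, inequality (1.1) holds for all $x,y\in P$ with $\|x-y\|_1\ge\sqrt{1+\epsilon}$, provided*
$$
k\ge\frac{32}{\ln^2(1+\epsilon)}\ln(N^{c+2}).
$$

*Remark 3.2.* Since $\ln(1+\epsilon)\ge\epsilon\ln2$ and $32/\ln^22<67$, theorem 1.1 follows. Since also $\ln(1+\epsilon)\ge\epsilon(1-\epsilon)$, we obtain [4, Theorem 3.0.1] with $C=32$.

*Proof.* Let $\Delta=\frac12\ln(1+\epsilon)$ and $\lambda\ge\sqrt{1+\epsilon}$. By lemma A.1,
$$
\mu\left(\frac{\lambda}{1+\epsilon}\right)\le\mu(\lambda)-\Delta
\qquad\text{and}\qquad
\mu(\lambda)+\Delta\le\mu((1+\epsilon)\lambda).
$$
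By lemma 4.1, each side of (1.1) therefore fails with probability at most $e^{-k\Delta^2/8}\le N^{-(c+2)}$. Sum over the pairs. $\square$

For the other two regimes, set $L:=4\ln(17/\epsilon)$.

**Theorem 3.3 (Medium Regime).** *Let $\epsilon\in(0,1)$. With probability at least $1-N^{-c}$,*
$$
(1-\epsilon)\mu(\|x-y\|_1)\le\rho(F(x),F(y))\le(1+\epsilon)\mu(\|x-y\|_1)
$$
*for all $x,y\in P$ with $\epsilon^2/L^2\le\|x-y\|_1\le2$, provided*
$$
k\ge\frac{16\ln(17/\epsilon)}{\epsilon^2}\ln(N^{c+2}).\tag{3.1}
$$

*Remark 3.4.* This range contains the range $[\epsilon^2/3,\sqrt{1+\epsilon}]$ of [4, Theorem 3.0.3]. The dimension there is $4\epsilon^{-2}\big(C+\frac8\pi(1-\ln(\epsilon^2/3))\big)\ln(N^{c+2})$, which satisfies (3.1) as soon as $C\ge7$.

*Proof.* For $\lambda$ in this range, $\epsilon\mu(\lambda)\ge\epsilon\sqrt\lambda$ by lemma A.2. By lemma 4.2, each side fails with probability at most $e^{-k\epsilon^2/(4L)}\le N^{-(c+2)}$. Sum over the pairs. $\square$

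**Theorem 3.5 (Small Regime).** *Let $\epsilon\in(0,1]$ and let $k$ satisfy (3.1). With probability at least $1-N^{-c}$,*
$$
(1-\epsilon)\mu(\|x-y\|_1)\le\rho(F(x),F(y))
$$
*for all $x,y\in P$ with $\|x-y\|_1\le2$.*

*Remark 3.6.* In [4, Theorem 3.0.9], the factor on the left is at most $1-\epsilon$, the dimension is $C\epsilon^{-2}\ln^2(N^{c+2})$, and $\epsilon\ge N^{-(c+2)/2}$ is assumed. Under that assumption $\ln(17/\epsilon)\le3\ln(N^{c+2})$, so that theorem follows with $C=48$.

*Proof.* The lower tail bound in lemma 4.2 holds for every $\lambda>0$. So the lower half of the previous proof applies to all $0<\lambda\le2$. $\square$

## 4. Upper and Lower Tails

**Lemma 4.1 (Tails, Big Regime).** *For $\lambda>0$, $0<\Delta\le2$, and either sign,*
$$
\mathbb P\{\pm(S_\lambda-\mu(\lambda))>\Delta\}\le e^{-k\Delta^2/8}.
$$

*Proof.* Take $Y=g(\ln\lambda+Z)-g(\ln\lambda)$. Because $0<g'<1$, this lies between $0$ and $Z$, so $\phi(\pm sY)\le\phi(\pm sZ)$. For $0<s\le1/2$, the density bound (2.2) gives
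$$
\mathbb E\phi(\pm sY)\le\frac2\pi\int_0^\infty(e^{sz}+e^{-sz}-2)e^{-z}\,dz=\frac4\pi\cdot\frac{s^2}{1-s^2}\le2s^2.
$$
Use $(\diamond)$ with $s=\Delta/4$. $\square$

**Lemma 4.2 (Tails, Medium and Small Regimes).** *Let $\epsilon\in(0,1]$ and $L=4\ln(17/\epsilon)$. The bound*
$$
\mathbb P\{\pm(S_\lambda-\mu(\lambda))>\epsilon\sqrt\lambda\}\le e^{-k\epsilon^2/(4L)}
$$
*holds with the minus sign for all $\lambda>0$, and with the plus sign for $\lambda\ge\epsilon^2/L^2$.*

*Proof.* Take $Y=\xi(\lambda|X|)$ and set
$$
\sigma:=\frac\epsilon L,\qquad s:=\frac{\sigma}{2\sqrt\lambda},\qquad w:=\sigma\sqrt{|X|}.
$$
By (2.1), $0\le sY\le w$, so
$$
\phi(-sY)\le e^{-w}-1+w.
$$
If $\lambda\ge\sigma^2$, then $2s\le1$. In that case (2.1) and Bernoulli's inequality give $e^{sY}\le(1+\sqrt{\lambda|X|})^{2s}\le1+w$, so
$$
\phi(sY)\le w-\ln(1+w).
$$
Both right-hand sides vanish at $w=0$ and have derivative at most $\min\{w,1\}$. Hence both are at most $\min\{w^2/2,w\}$, which does not involve $\lambda$.

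Split the expectation at $|X|=T:=(16/\epsilon)^2$, noting that $\ln(1+T^2)\le L$. In either case,
$$
\begin{aligned}
\mathbb E\phi(\pm sY)
&\le\frac{\sigma^2}\pi\int_0^T\frac{x\,dx}{1+x^2}+\frac{2\sigma}\pi\int_T^\infty x^{-3/2}\,dx\\
&=\frac{\sigma^2\ln(1+T^2)}{2\pi}+\frac{4\sigma}{\pi\sqrt T}
\le\frac{\sigma\epsilon}{2\pi}+\frac{\sigma\epsilon}{4\pi}\le\frac{\sigma\epsilon}4.
\end{aligned}
$$
With $\Delta=\epsilon\sqrt\lambda$ we have $s\Delta=\sigma\epsilon/2$. The bracket in $(\diamond)$ is therefore at least $\sigma\epsilon/4=\epsilon^2/(4L)$. $\square$

## Appendix A: The First Moment

Both facts we need about $\mu$ come from the convexity of $g$ and the symmetry of $Z$.

**Lemma A.1 (Deviations of the Mean).** *For $a>1$ and $\lambda\ge\sqrt a$,*
$$
\mu(a\lambda)-\mu(\lambda)\ge\mu(\lambda)-\mu(\lambda/a)\ge\tfrac12\ln a.
$$

*Proof.* The function $m(t):=\mu(e^t)=\mathbb Eg(t+Z)$ is convex. By the symmetry of $Z$ and (2.3),
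$$
m(t)-m(-t)=\mathbb E\big[g(t+Z)-g(-t-Z)\big]=\mathbb E(t+Z)=t.
$$
Let $\Delta=\frac12\ln a$ and $t=\ln\lambda\ge\Delta$. The increments of a convex function over intervals of fixed length are nondecreasing, so
$$
m(t+2\Delta)-m(t)\ge m(t)-m(t-2\Delta)\ge m(\Delta)-m(-\Delta)=\Delta.\qquad\square
$$

**Lemma A.2 (Small Scales).** *For $0<\lambda\le2$, we have $\mu(\lambda)\ge\sqrt\lambda$.*

*Proof.* Since $\mathbb EZ=0$, Jensen's inequality gives $\mu(\lambda)\ge g(\ln\lambda)=\xi(\lambda)$. The function $h(u):=\xi(u^2)-u$ has
$$
h'(u)=\frac u{1+u^2}-\frac u{1+u},
$$
so it increases on $[0,1]$ and decreases afterwards. Also $h(0)=0$ and $h(\sqrt2)=\ln(\sqrt3+\sqrt6)-\sqrt2>1.43-1.42>0$. Hence $h\ge0$ on $[0,\sqrt2]$. $\square$

## Appendix B: Two Conjectures of Casey

### B.1. Stable Projections

The following proves [4, Conjecture 1.0.2], with a constant independent of $p$.

**Proposition B.1.** *Let $1\le p\le2$. In the definitions of $F$ and $\mu$, replace $X$ by a variable $W$ with $\mathbb Ee^{itW}=e^{-|t|^p}$. Fix $\lambda_0>0$ and $\epsilon\in(0,1)$, and put $\kappa:=\frac13g'(\ln(\lambda_0/2))$. With probability at least $1-N^{-c}$, inequality (1.1) holds with $\|\cdot\|_p$ in place of $\|\cdot\|_1$ for all $x,y\in P$ with $\|x-y\|_p\ge\lambda_0$, provided*
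$$
k\ge\frac{64}{\kappa^2\ln^2(1+\epsilon)}\ln(N^{c+2}).
$$

*Proof.* By $p$-stability, the reduction in section 2 and the bound $(\diamond)$ apply with $\lambda=\|x-y\|_p$ and $Z=\ln|W|$.

Fourier inversion bounds the density of $W$ by $\Gamma(1+1/p)/\pi\le1/\pi$, so $\mathbb P\{|W|\le a\}\le2a/\pi$. The standard inequality [5, section 3.3]
$$
\mathbb P\{|W|>2/u\}\le\frac1u\int_{-u}^u(1-\mathbb Ee^{itW})\,dt\qquad(u>0)
$$
gives $\mathbb P\{|W|>a\}\le2/a$ for $a\ge2$, and this bound is trivial for $a<2$. Therefore $\mathbb P\{Z\ge0\}\ge1/3$ and $\mathbb P\{|Z|>z\}\le3e^{-z}$. Integrating the latter gives $\mathbb Ee^{|Z|/2}\le4$.

Take $Y$ as in lemma 4.1. For $0<s\le1/2$, the power series of $\phi$ shows
$$
\mathbb E\phi(\pm sY)\le\mathbb E\phi(s|Z|)\le(2s)^2\,\mathbb E\phi(|Z|/2)\le16s^2.
$$
Let $\delta=\ln(1+\epsilon)$ and $\Delta=\kappa\delta$. With $s=\Delta/32$, each tail in $(\diamond)$ is at most $e^{-k\Delta^2/64}\le N^{-(c+2)}$.

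Finally, $g$ is increasing and convex, so for $t\ge\ln(\lambda_0/2)$,
$$
\mu(e^{t+\delta})-\mu(e^t)\ge\delta\,g'(\ln(\lambda_0/2))\,\mathbb P\{Z\ge0\}\ge\Delta.
$$
Apply this at $t=\ln\lambda$ and $t=\ln\lambda-\delta$, and finish as in theorem 3.1. $\square$

### B.2. Upper Bounds at Small Scales

It is conjectured in [4, Remark 3.0.4] that $k=O(\epsilon^{-2}\ln^2(N^c))$ also gives the upper bound of theorem 3.3 at arbitrarily small distances. This fails, which explains why theorem 3.5 is one-sided.

Take $P=\{0,\lambda e_1,\dots,\lambda e_{N-1}\}\subset\mathbb R^{N-1}$ and let $\lambda\to0$. We have $\xi(a)/\sqrt a\to1$ as $a\to0$, and $\mathbb E\sqrt{|X|}=\sqrt2$. By (2.1) and dominated convergence,
$$
\frac{\rho(F(\lambda e_i),0)}{\mu(\lambda)}\longrightarrow\frac1{k\sqrt2}\sum_{j=1}^k\sqrt{|F_{ji}|}.
$$
This limit exceeds $2$ for some $i$ whenever an entry of $F$ exceeds $8k^2$ in absolute value. Each of the $k(N-1)$ independent entries does so with probability $\frac2\pi\arctan(1/(8k^2))\ge1/(16k^2)$. As $\lambda\to0$, the probability that the upper bound holds for all pairs thus has limit superior at most $e^{-(N-1)/(16k)}$. Success with probability $1/2$ for every $N$-point set therefore requires $k=\Omega(N)$.
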